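# Efficient active learning of sparse halfspaces without anti-concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Known polynomial-time active learners for halfspaces use a number of labels logarithmic in $1/\epsilon$ when the data have a well-behaved density near the decision boundary. We show that, for typical targets, light tails can take the place of the density.

Consider any subgaussian distribution on $\{\pm1\}^d$ whose second moment matrix is bounded below. Its attributes may be dependent in any way, and the weights of the target need not be identifiable. Fix any support of size $t\ge\mathrm{polylog}(d/\epsilon)$. We give a polynomial-time algorithm that learns almost every halfspace with weights of comparable magnitude on that support, to error $\epsilon$, from $O(t\ln\frac d\epsilon\,(\ln\ln\frac d\epsilon)^3)$ labels. The result extends to real-valued attributes under a thin-shell condition. The restriction to almost every target is necessary, even under the uniform distribution on the cube.

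## 1 Introduction

An active learner draws unlabeled examples and chooses which of them to have labeled. For halfspaces, this freedom can reduce the dependence of the label cost on the error $\epsilon$ from $1/\epsilon$ to $\ln(1/\epsilon)$. Zhang (2018) showed that the saving can be combined with attribute efficiency and polynomial running time: under isotropic log-concave distributions, $t\cdot\mathrm{polylog}(d,1/\epsilon)$ labels suffice for a $t$-sparse target in $\mathbb R^d$. He asked whether this extends to broader distributions, and named subgaussian ones.

That result and its successors rest on two facts. Thin bands around hyperplanes have mass proportional to their width, and the disagreement between two halfspaces is proportional to their angle. Subgaussian distributions can violate both.

- On the Boolean cube, thin bands can be empty.
- Let $x=(z,\omega z)$, where $z$ is uniform on $\{\pm1\}^{d/2}$ and $\omega$ is an independent random sign. This distribution is isotropic and subgaussian. The labels given by $u=(u_1,u_2)$ depend only on the directions of $u_1+u_2$ and $u_1-u_2$, so halfspaces at a constant angle can agree everywhere.

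Exponential savings are in fact impossible for worst-case targets, even on the uniform cube (Proposition 5). We prove that they are nevertheless the rule. The distribution and the support may both be chosen adversarially. If the weights are random, then a polynomial-time algorithm learns the target from $\tilde O(t\ln(d/\epsilon))$ labels, for $\epsilon$ as small as $\exp(-t^{\Omega(1)})$. We assume no density, no independence and no anti-concentration. To our knowledge, exponential savings from label queries were not previously known for halfspaces on such data.

The algorithm finds the support by thresholding and then runs Query by Committee. Our contribution is the proof that the committee cannot reach consensus too early. This has three parts.

1. For a typical weight vector $u$, the projection $u\cdot x$ has a smooth distribution down to exponentially small scales.
2. The learner needs this at the centroid of the version space, which is not a typical point. A convexity argument shows that the centroid is close enough to such a point.
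3. Along a segment from the centroid to the target, the density of crossing hyperplanes is close to a polynomial of low degree. If it nearly vanishes around the centroid, it nearly vanishes on the whole segment. The centroid then classifies well, whether or not the weights are identifiable.

The generality has a price. The guarantee holds for most targets, and the weights must have bounded dynamic range. The exponents in the running time and in the lower bound on $t$ are large. Constant label noise is tolerated only by repeating queries.

## 2 Related work

**Attribute efficient active learning.** Awasthi et al. (2016) learn sparse halfspaces under isotropic log-concave marginals with label complexity polynomial in $1/\epsilon$. Zhang (2018) makes this dependence polylogarithmic. Zhang et al. (2020), Shen and Zhang (2021) and Zhang and Li (2021) strengthen the noise tolerance. All of these works require upper and lower bounds on low-dimensional densities, as does the $s$-concave analysis of Balcan and Zhang (2017). Sharma (2026) obtains logarithmic label complexity for marginals with full angular support and no mass on hyperplanes, without a polynomial bound on time or unlabeled data. Recent algorithms for the cube (Chandrasekaran et al., 2025; Kou and Meka, 2025) concern robust passive learning.

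**Random targets.** Query by Committee is due to Seung et al. (1992). Freund et al. (1997) prove exponential savings for random halfspaces when the marginal is close to uniform on the sphere. We follow them in bounding the number of queries by counting cells. Dasgupta (2004) and Gonen et al. (2013) show that greedy splitting competes with the best strategy on any pool, which leaves open how many labels that strategy needs.

**One-bit compressed sensing.** For independent subgaussian coordinates, Ai et al. (2014) recover flat $t$-sparse signals up to an error floor polynomial in $1/t$. Dirksen and Mendelson (2021) remove the floor by adding random thresholds before quantization, which a learner cannot do. Support recovery by thresholding correlations, under bounded dynamic range, goes back to Gupta et al. (2010).

**Typical projections.** Most projections of high-dimensional data look Gaussian at coarse scales (Diaconis and Freedman, 1984). For distributions with densities, Hall and Li (1993) and Steinberger and Leeb (2018) prove corresponding statements about conditional moments. The second-moment computation in Lemma 8 follows Kaufman's (1968) Fourier proof of Marstrand's projection theorem.

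| Result | Marginal | Targets | Labels |
|---|---|---|---|
| Freund et al. (1997) | near-uniform on the sphere | random, dense | $O(d\ln\frac1\epsilon)$ |
| Ai et al. (2014) | i.i.d. subgaussian | flat, sparse | polynomial in $\frac1\epsilon$, with an error floor |
| Zhang (2018) | isotropic log-concave | all sparse | $O(t\ln^3\frac d\epsilon\ln\frac1\epsilon)$ |
| This work | subgaussian, possibly dependent and discrete | random weights, any support | $\tilde O(t\ln\frac d\epsilon)$ |

Table 1: Label complexities in the realizable setting.

## 3 Preliminaries

Write $h_w(x)=\mathrm{sign}(w\cdot x)$, with $\mathrm{sign}(0)=1$. The learner draws examples from an unknown distribution $D_X$ on $\mathbb R^d$ and may query the label $h_u(x)$ of any example it has drawn. The error of $w$ is $\mathbb P_{D_X}(h_w\ne h_u)$. Running time is measured in arithmetic operations.

Given $\epsilon,\delta\in(0,1)$, put
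$$L=\Big\lceil\ln\frac{d}{\epsilon\delta}\Big\rceil,\qquad \zeta=e^{-L}.$$
Throughout, $S\subseteq[d]$ is the unknown support, $|S|=t$, and $x_S$ is the restriction of $x$ to $S$.

**Definition 1.** For $K\ge1$, the distribution $D_X$ is *$K$-admissible* for $S$ if:

- **(A1)** $\Sigma:=\mathbb E\,xx^\top\succeq I/K$;
- **(A2)**
 $(\mathbb E|v\cdot x|^p)^{1/p}\le K\sqrt p\,\|v\|$ for all $v\in\mathbb R^d$ and $1\le p\le L^{36}$;
- **(A3)**
 $\mathbb P\big(\big|\|x_S\|^2-t\big|>t^{3/4}\big)\le\epsilon/t$.

Condition (A3) is automatic on $\{\pm1\}^d$. Only polylogarithmically many moments appear in (A2), so every $2L^{36}$-wise uniform distribution on the cube is admissible with $K=O(1)$. So is the second example of the introduction. The class is closed under mixtures.

**Definition 2.** For $\beta\in[0,\frac12]$, let $U$ be the set of vectors $u$ supported on $S$ with $\beta\le\sqrt t\,|u_i|\le1$ for all $i\in S$. Let $\mathrm{vol}$ be the uniform probability measure on $U$. For $V\subseteq U$ of positive measure, $\mathrm{vol}_V$ is the uniform probability measure on $V$.

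## 4 Algorithm

Algorithm 1 first finds the support and the signs of the weights, after which the version space $V$ is convex. It then queries examples that split $V$, until a large batch contains no such example. Its parameters are
$$n_0=\lceil c_1tL/\beta^2\rceil,\qquad \gamma=c_2/\ln^3L,\qquad Q=\lceil100tL/\gamma\rceil,$$
where $c_1$ is large and $c_2$ is small, both depending only on $K$.

> **Algorithm 1.**
> 1. Let $\hat\Sigma$ be the average of $xx^\top$ over $\lceil\zeta^{-10}\rceil$ unlabeled examples. Query the labels $y_i$ of $n_0$ further examples $x_i$, and set $\tilde u=\hat\Sigma^{-1}\frac1{n_0}\sum_iy_ix_i$.
> 2. Let $\hat S$ index the $t$ entries of $\tilde u$ of largest magnitude. Let $V$ consist of the vectors $w$ supported on $\hat S$ that agree with the $n_0$ labels and satisfy $\beta\le\sqrt t\,\mathrm{sign}(\tilde u_j)w_j\le1$ for $j\in\hat S$.
> 3. Repeat at most $Q$ times:
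>    - Draw a committee of $L^2$ uniform points of $V$, and a fresh batch of $\lceil\zeta^{-19}\rceil$ unlabeled examples.
>    - Look for an example $x$ in the batch that receives each label from at least a $\gamma/2$ fraction of the committee. If there is none, leave the loop.
>    - Query its label $y$ and set $V\leftarrow\{w\in V:h_w(x)=y\}$.
> 4. Return a fresh uniform point $\hat w$ of $V$.

## 5 Performance guarantees

**Theorem 3.** For every $K\ge1$ there is a constant $C_0$ with the following property. Let $\beta\in(0,\frac12]$ and $t\ge C_0(L/\beta)^{200}$. Let $S$ be any set of $t$ attributes, let $D_X$ be $K$-admissible for $S$, and let $u$ be uniform on $U$. With probability at least $1-\delta$ over $u$, the examples and its own coins, Algorithm 1 returns a $t$-sparse vector of error at most $\epsilon$. It runs in time $\mathrm{poly}(d,1/\epsilon,1/\delta)$ and uses
$$O\big(tL/\beta^2+tL\ln^3L\big)$$
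labels, where the implied constant depends only on $K$.

For comparison, the standard counting argument (Kulkarni et al., 1993) requires order $t\ln\frac d{t\epsilon}$ labels already for Gaussian data.

**Corollary 4.** The guarantee extends to the following settings.

1. Suppose $t=d\ge C_0L^{200}$ and $\beta=0$, so that $u$ is uniform on a solid cube. Then $O(dL\ln^3L)$ labels suffice.
2. Suppose each call to the oracle returns an independent label that is wrong with probability $\eta(x)\le\eta<\frac12$. Then the label bound grows by a factor $O(L/(1-2\eta)^2)$.

The word "uniform" in Theorem 3 cannot be replaced by "arbitrary".

**Proposition 5.** Let $t=d$ be odd, $\beta=\frac12$, and $D_X$ uniform on $\{\pm1\}^t$. Let $4\le j\le\sqrt t$ be an integer and $\epsilon=c\,2^{-j}/\sqrt t$, for a small absolute constant $c$. A learner that reaches error $\epsilon$ with probability $\frac12$ for every $u\in U$ needs $\Omega(1/(\epsilon\sqrt t))$ labels, however many unlabeled examples it draws.

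### 5.1 Proof of Theorem 3

Appendix A lists our conventions on constants. Let $\mathcal E$ consist of the $2d$ columns of $I$ and $\Sigma^{-1}$, each of which has norm at most $K$. Define
$$\mathcal G=\big\{x:\ |v\cdot x|\le L\text{ for all }v\in\mathcal E,\ \ \big|\|x_S\|^2-t\big|\le t^{3/4}\big\}.$$
By (A2) with $p=4L$, the first condition fails with probability at most $\zeta^4$. Hence $D_X(\mathcal G^c)\le2\epsilon/t$.

Let $\mu$ be the restriction of $D_X$ to $\mathcal G$, without renormalization. Put
$$\chi(u)=\int h_u(x)\,x\,d\mu,\qquad \sigma^2=\mathbb E\|u\|^2\in[\tfrac13,\tfrac7{12}],\qquad\alpha=\frac{\sqrt{2/\pi}}{\sigma}\in[1,2].$$

Appendix B defines two sets $\mathcal T\subseteq\mathcal F\subseteq U$, whose points we call *typical* and *fine*, and proves the following lemma.

**Lemma 6.** We have $\mathrm{vol}(U\setminus\mathcal T)\le\zeta^4$ and $\mathrm{vol}(U\setminus\mathcal F)\le e^{-2L^{33}}$. Every $u\in\mathcal T$ satisfies
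$$\mu(|u\cdot x|\le b)\le9b\quad\text{for all }b\ge\zeta,\tag{1}$$
$$|v\cdot(\chi(u)-\alpha\Sigma u)|\le2L^{20}t^{-3/4}\quad\text{for all }v\in\mathcal E.\tag{2}$$

Let $V\subseteq U$ be convex and of positive measure, and set $\mathrm{bal}_V(x)=\min_{y=\pm1}\mathrm{vol}_V\{w:h_w(x)=y\}$. We call $V$

- *settled* if $D_X(\mathrm{bal}_V(x)\ge\gamma)\le\zeta^{18}$;
- *representative* if $\mathrm{vol}_V(U\setminus\mathcal T)\le\zeta^2$ and $\mathrm{vol}_V(U\setminus\mathcal F)\le e^{-L^{33}}$.

The next lemma is the core of the argument and is proved in Appendix C. It turns agreement up to $\gamma\approx1/\ln^3L$ into agreement up to $e^{-L}$.

**Lemma 7.** Let $V$ be settled and representative, with centroid $m$. With probability at least $1-3\zeta$ over $u\sim\mathrm{vol}_V$, we have $\mu(h_u\ne h_m)\le12\zeta$.

*Proof of Theorem 3.* Assume for now that sampling from $V$ is exact. We discard several events, of total probability $O(\zeta)\le\delta$.

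**Support recovery.** We may assume that $u\in\mathcal T$ and that the $n_0$ labeled examples satisfy $|v\cdot x_i|\le L$ for all $v\in\mathcal E$. Since $\mathbb E\|\hat\Sigma-\Sigma\|_F^2=O(d^2\zeta^{10})$, we may also assume $\|\hat\Sigma-\Sigma\|\le\zeta^3$. Replacing $\hat\Sigma$ by $\Sigma$ then changes $\tilde u$ by at most $1/t$.

Let $v$ be a column of $\Sigma^{-1}$. Consider $h_u(x)\,v\cdot x$, set to zero when the first condition of $\mathcal G$ fails. This variable is bounded by $L$, has variance at most $K$, and has mean within $L/t$ of $v\cdot\chi(u)$. By Bernstein's inequality, a union bound and (2), with probability $1-\zeta$,
$$\|\tilde u-\alpha u\|_\infty\le\frac\beta{4\sqrt t}+2L^{20}t^{-3/4}+\frac{L+1}t<\frac\beta{2\sqrt t}.$$
So $\hat S=S$ and the signs are correct. It follows that $u\in V\subseteq U$ throughout the run.

**Termination.** By Hoeffding's inequality, we may assume that every committee estimates $\mathrm{bal}_V$ to within $\gamma/4$ on every example of its batch. Each query then multiplies $\mathrm{vol}(V)$ by at most $1-\gamma/4$.

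Imagine all $Q$ batches drawn in advance. The examples and the coordinate hyperplanes define at most $\zeta^{-22}$ hyperplanes, independent of $u$. They cut $\mathbb R^S$ into at most $e^{23Lt}$ cells. With probability $1-\zeta$, the cell of $u$ has $\mathrm{vol}$-measure at least $e^{-24Lt}$. Its intersection with $U$ stays inside $V$, so the loop is left after at most $96Lt/\gamma<Q$ queries.

When $V$ is not settled, a fresh batch misses $\{\mathrm{bal}_V\ge\gamma\}$ with probability at most $e^{-1/\zeta}$. We may therefore assume that the final $V$ is settled.

**Accuracy.** Fix the examples and the seeds used to draw the committees, and let $V(u)$ be the final set for target $u$. Any $u'\in V(u)\cap U$ gives the same answers as $u$, so $V(u')=V(u)$. Thus the final sets contained in $U$ are pairwise disjoint. Given that the target lies in one of them, it is uniform on that set, and that set is where the algorithm ends.

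By Lemma 6 and Markov's inequality, the final sets that are not representative have total measure at most $2\zeta^2$. On a settled and representative final set, apply Lemma 7 to both $u$ and $\hat w$. The error of $\hat w$ is at most $24\zeta+2\epsilon/t\le\epsilon$.

**Cost.** The algorithm makes at most $n_0+Q$ queries. On the events above, $V$ is a polytope in the unit ball of Lebesgue volume at least $e^{-O(Lt)}$. By Fact 17, all the samples can be generated in polynomial time with total variation error $\zeta$. $\square$

*Proof of Corollary 4.* For part 1, skip steps 1 and 2 and start from $V=U$. Only support recovery used $\beta>0$. For part 2, replace each query by a majority vote of $O(L/(1-2\eta)^2)$ calls. With probability $1-\zeta$, every vote returns $h_u(x)$. $\square$

## 6 Conclusions and future work

For typical halfspaces, exponential label savings in polynomial time follow from conditions on the moments and the norm of the data. Three questions remain.

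- Can adversarial noise of rate $\Omega(\epsilon)$ be tolerated in this generality, or bounded noise without repeated queries?
- Can the bound on the dynamic range be removed when $t<d$? It is used only to make the version space convex.
- Can the accuracy reach $e^{-\Omega(t)}$ under subgaussian tails of all orders, with a number of unlabeled examples nearly linear in $1/\epsilon$?

## Appendix A. Choices of parameters

The notation $O(\cdot)$ hides factors that depend only on $K$. Since $L\ge\ln t\ge\ln C_0$, we may take $L$ larger than any such factor. In particular, $e^{-L^2}$ is smaller than every fixed power of $\zeta$ that occurs below. We use $L^{200}\le t\le d\le1/\zeta$ without comment. Set
$$B_1=L^3,\qquad B_2=L^{18},\qquad k=L^{31},\qquad\theta=L^{-20},\qquad g(\xi)=e^{-\sigma^2\xi^2/2}.$$
We have not optimized the exponents. The density of $N(0,b^2)$ is written
$$\psi_b(a)=\frac1\pi\int_0^\infty e^{-b^2\xi^2/2}\cos(\xi a)\,d\xi.$$

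## Appendix B. Typical weight vectors

### B.1 High frequencies

For $w\in\mathbb R^d$, let
$$A(w)=\max_{q\in\{0,1,2\}}\ \sup_{\|v\|\le1}\Big|\int(v\cdot x)^qe^{iw\cdot x}\,d\mu\Big|.$$
By (A2), $A(w)\le2K^2$.

**Lemma 8.** Let $N$ be an integer with $L\le N\le L^{34}$, and let $\xi\ge L\sqrt N$. For $u$ uniform on $U$,
$$\mathbb E_u\sup_{\|h\|\le\sqrt N/L}A(\xi u+h)\le e^{-N}.$$

*Proof.* The characteristic function $\phi$ of $\sqrt t\,u_i$ satisfies $|\phi(a)|\le\exp(-\min(a^2,1)/100)$. Indeed, $0\le\phi(a)\le1-a^2/9$ for $|a|\le1$, and $|\phi(a)|\le4\sin\frac14$ otherwise.

Take $x,x'\in\mathcal G$ with $x_S\cdot x'_S\le t/4$. Then $\|x_S-x'_S\|^2\ge t$ and $\|x-x'\|_\infty\le2L$, so
$$\sum_{i\in S}\min\Big(\frac{\xi^2(x_i-x_i')^2}t,1\Big)\ge\min\Big(\xi^2,\frac t{4L^2}\Big)\ge NL^2.$$
By (A2) with $p=7NL$, the remaining pairs have $\mu\otimes\mu$-measure at most $(4K\sqrt{2p/t})^p\le e^{-7NL}$. Therefore
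$$\iint\big|\mathbb E_ue^{i\xi u\cdot(x-x')}\big|\,d\mu\,d\mu\le2e^{-7NL}.$$
Let $T_n=\int x^{\otimes n}e^{i\xi u\cdot x}d\mu$. On $\mathcal G$ we have $|x\cdot x'|\le dL^2\le e^{2L}$, so $\mathbb E_u\|T_n\|_F^2\le2e^{2Ln-7NL}$.

Now expand $e^{ih\cdot x}$ to degree $N-1$. For every $h$, $v$ and $q$ in the supremum, the polynomial part contributes at most $e^{\sqrt N}\sum_{n\le N+1}\|T_n\|_F$. The expectation of this bound is at most $e^{-2N}$. By Hölder's inequality and (A2), the remainder contributes at most
$$\frac{(K\sqrt{N+2})^{N+2}\|h\|^N}{N!}\le K^2(N+2)\Big(\frac{2eK}L\Big)^N\le e^{-2N}.\qquad\square$$

We can now define the two sets. A point $u\in U$ belongs to $\mathcal F$ if
$$\int_{B_2}^{e^{L^2}}\sup_{\|h\|\le L^{16}}A(\xi u+h)\,d\xi\le e^{-L^2}.$$
It belongs to $\mathcal T$ if, in addition:

- **(T1)**
 $\int_{B_1}^{B_2}\sup_{\|w-u\|\le\theta}A(\xi w)\,d\xi\le e^{-L^2}$.
- **(T2)**
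 $\int_0^{B_1}\big|\int\cos(\xi u\cdot x)\,d\mu-g(\xi)\big|\,d\xi\le1$.
- **(T3)**
 The matrix $H(u)=\frac1\pi\int_0^{B_1}\int x_Sx_S^\top\cos(\xi u\cdot x)\,d\mu\,d\xi$ has at most $k$ eigenvalues below $1/(4K)$.
- **(T4)**
 For all $v\in\mathcal E$, $\int_{1/t}^{B_1}\big|\int(v\cdot x)\sin(\xi u\cdot x)\,d\mu-\xi g(\xi)\,v^\top\Sigma u\big|\,\frac{d\xi}\xi\le L^{20}t^{-3/4}$.

Call $w$ *$b$-smooth* if $\int_{B_1}^\infty e^{-b^2\xi^2/2}A(\xi w)\,d\xi\le3e^{-L^2}$. Such a point is also $b'$-smooth for every $b'\ge b$. For $q\in\{0,2\}$ and $\|v\|\le1$, it satisfies
$$\Big|\int(v\cdot x)^q\psi_b(w\cdot x)\,d\mu-\frac1\pi\int_0^{B_1}e^{-b^2\xi^2/2}\int(v\cdot x)^q\cos(\xi w\cdot x)\,d\mu\,d\xi\Big|\le e^{-L^2}.\tag{3}$$

**Lemma 9.** Let $b\ge\zeta^6$. If $w$ is within $\theta$ of a point of $\mathcal T$ and within $L^3b$ of a point $u_1\in\mathcal F$, then $w$ is $b$-smooth.

*Proof.* Condition (T1) covers $\xi\in[B_1,B_2]$. For $B_2\le\xi\le2L/b$ we have $\xi\le e^{L^2}$ and $\|\xi(w-u_1)\|\le2L^4$, so the definition of $\mathcal F$ covers this range. The range $\xi>2L/b$ contributes at most $2K^2e^{-2L^2}/b\le e^{-L^2}$. $\square$

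### B.2 Low frequencies

**Lemma 10.** Conditions (T2)–(T4) hold outside a subset of $U$ of measure $O(\zeta^5)$.

*Proof.* Write $u_i=\omega_ia_i$, with independent uniform signs $\omega_i$ and magnitudes $a_i\le t^{-1/2}$. For $0\le\xi\le B_1$ and $x\in\mathcal G$, we have $|\xi a_ix_i|\le L^4/\sqrt t$. Put
$$\Pi(x)=\prod_{i\in S}\cos(\xi a_ix_i)\in[0,1],\qquad\tau_i(x)=\tan(\xi a_ix_i).$$
With $\omega^I=\prod_{i\in I}\omega_i$, and $\tau^I$ defined likewise,
$$e^{i\xi u\cdot x}=\Pi(x)\sum_{I\subseteq S}i^{|I|}\omega^I\tau^I(x).$$
We call $|I|$ the level of a term. The cosine consists of the even levels and the sine of the odd ones. Let $p=6L$, and let $\|\cdot\|_p$ be the $L_p$ norm over the signs.

**Level zero.** For each $x\in\mathcal G$, Hoeffding's inequality gives $|\sum_ia_i^2x_i^2-\sigma^2|\le2t^{-1/4}$ except with probability $e^{-L^2}$. So, with probability $1-\zeta^5$ over the magnitudes, this inequality fails only on a set of $\mu$-measure at most $1/t$. Fix such magnitudes.

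On $\mathcal G$ we have $|\Pi(x)-\exp(-\xi^2\sum_ia_i^2x_i^2/2)|\le L^{16}/t$. Hence $\Pi\mathbf 1_{\mathcal G}-g(\xi)$ has $L_2(D_X)$ norm at most $3L^6t^{-1/4}$. By Cauchy–Schwarz and (A2),
$$\Big|\int\Pi\,d\mu-g(\xi)\Big|+\Big\|\int\Pi\,xx^\top d\mu-g(\xi)\Sigma\Big\|_{\rm op}\le L^7t^{-1/4}.\tag{4}$$

**Level one.** For $v\in\mathcal E$, the level-one part of $\int(v\cdot x)\sin(\xi u\cdot x)\,d\mu$ is $\sum_i\omega_ic_i$, where $c_i=\int(v\cdot x)\Pi\tau_i\,d\mu$. By (4) and the bound $|\tan a-a|\le|a|^3$, the vector $\big(c_i-\xi g(\xi)a_i(\Sigma v)_i\big)_{i\in S}$ has norm $O(L^{10}t^{-3/4})$. Fact 15 gives
$$\Big\|\sum_i\omega_ic_i-\xi g(\xi)\,v^\top\Sigma u\Big\|_p\le L^{11}t^{-3/4}.\tag{5}$$

**Higher levels.** Let $f(x)$ be one of $1$, $v\cdot x$ or $x_Sx_S^\top$, the last with the Frobenius inner product. For $\ell_0\in\{2,3\}$, let $Y$ be the part of $\int f\cos(\xi u\cdot x)\,d\mu$ or $\int f\sin(\xi u\cdot x)\,d\mu$ at levels at least $\ell_0$. Put $y_i=\tau_i(x)\tau_i(x')$, and let $E_\ell(y)$ be the $\ell$th elementary symmetric polynomial. By Fact 15,
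$$\|Y\|_p^2\le\iint|\langle f(x),f(x')\rangle|\sum_{\ell\ge\ell_0}p^\ell|E_\ell(y)|\,d\mu\,d\mu.$$

By (A2) with exponent $L^8$, the pairs with $|\sum_ia_i^2x_ix_i'|>L^5/\sqrt t$ have measure at most $e^{-L^8}$. For every pair, $\sum_i|y_i|\le8L^6$, so the inner sum is at most $e^{48L^7}$. These exceptional pairs therefore contribute at most $e^{-L^2}$.

For the other pairs, $|\sum_iy_i|\le\kappa$ and $\sum_iy_i^2\le\kappa^2$, where $\kappa=2L^{11}/\sqrt t$. For complex $z$ with $|z|=1/\kappa$,
$$\prod_i|1+zy_i|\le\exp\Big(\mathrm{Re}(z)\sum_iy_i+\frac{|z|^2}2\sum_iy_i^2\Big)\le e^{3/2}.$$
Cauchy's estimate gives $|E_\ell(y)|\le e^{3/2}\kappa^\ell$. Since $p\kappa\le\frac12$,
$$\|Y\|_p^2\le O\big((L^{12}/\sqrt t)^{\ell_0}\big)\iint|\langle f(x),f(x')\rangle|\,d\mu\,d\mu+e^{-L^2}.$$
The double integral is $O(1)$ for the two scalar choices of $f$, and $O(t)$ for the matrix.

**Conclusion.** Integrate over $\xi$ using Minkowski's inequality. A random variable exceeds $e$ times its $L_p$ norm with probability at most $\zeta^6$, and we use this $2d+2$ times.

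- Taking $f=1$ and $\ell_0=2$, together with (4), gives (T2).
- Take $f=x_Sx_S^\top$ and $\ell_0=2$. Since $\frac1\pi\int_0^{B_1}g\ge0.52$, the level-zero part of $H(u)$ is at least $I/(2K)$, by (4) and (A1). The rest has Frobenius norm $O(L^{15})$, so it has $O(L^{30})\le k$ eigenvalues of magnitude above $1/(4K)$. This gives (T3).
- Take $f=v\cdot x$ and $\ell_0=3$. Together with (5), this bounds the integral in (T4) by $O(L^{19}t^{-3/4})$. $\square$

### B.3 Proof of Lemma 6

Lemma 8 with $N=L^{34}$ and Markov's inequality give $\mathrm{vol}(U\setminus\mathcal F)\le e^{2L^2-L^{34}}$. For $\xi\in[B_1,B_2]$, take $N=\lfloor\xi^2/L^2\rfloor\ge L^4$, so that $\xi\theta\le\sqrt N/L$. Lemma 8 then shows that (T1) fails on a set of measure at most $e^{-L^3}$. With Lemma 10, this proves the two volume bounds.

Let $u\in\mathcal T$ and $b\ge\zeta$. By Lemma 9, $u$ is $b$-smooth. By (3) and (T2), $\int\psi_b(u\cdot x)\,d\mu\le2$. Since $\psi_b\ge1/(b\sqrt{2\pi e})$ on $[-b,b]$, inequality (1) follows.

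For (2), take $b=\zeta$ and use
$$\Big|\mathrm{sign}(a)-\frac2\pi\int_0^\infty e^{-b^2\xi^2/2}\,\frac{\sin(\xi a)}\xi\,d\xi\Big|\le\sqrt{2\pi}\,b\,\psi_b(a).$$
Replacing the sign by this integral changes $v\cdot\chi(u)$ by $O(L\zeta)$. Frequencies below $1/t$ contribute $O(1/t)$, and frequencies above $B_1$ contribute $O(e^{-L^2})$. By (T4), the remaining part is within $L^{20}t^{-3/4}$ of
$$v^\top\Sigma u\cdot\frac2\pi\int_{1/t}^{B_1}e^{-b^2\xi^2/2}g(\xi)\,d\xi=\alpha\,v^\top\Sigma u+O(1/t).\qquad\square$$

## Appendix C. Settled version spaces

Fix a settled and representative $V$. Let $m$ and $\Gamma$ be the mean and covariance of $\mathrm{vol}_V$, and let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of $\Gamma$ on $\mathbb R^S$. Put
$$s(x)^2=x^\top\Gamma x,\qquad r^2=\sum_j\lambda_j,\qquad r_*^2=\sum_{j>k}\lambda_j.$$

Call $x\in\mathcal G$ *decided* if $\mathrm{bal}_V(x)<\gamma$. The other points of $\mathcal G$ have $\mu$-measure at most $\zeta^{18}$. Every decided point satisfies
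$$|m\cdot x|\ge s(x)/5,\qquad\mathrm{vol}_V\{w:h_w(x)\ne h_m(x)\}<\gamma.\tag{6}$$
Both claims follow from Fact 14. If the first failed, each label would have probability at least $1/e-1/5>\gamma$. The second holds because the label $h_m(x)$ has probability at least $1/e$.

We first show that $V$ is small, and then that it is nearly flat.

**Lemma 11.** $r\le L^{-22}$.

*Proof.* Suppose not. Let $u\sim\mathrm{vol}_V$ and $z=(u-m)\cdot x$. By (2), $\|(\chi(u)-\alpha\Sigma u)_S\|\le L^{-25}$ on $\mathcal T$, and this norm is $O(1)$ everywhere. By Cauchy–Schwarz,
$$\mathbb E_u\,\chi(u)\cdot(u-m)\ge\alpha\,\mathrm{tr}(\Sigma\Gamma)-O(rL^{-25})\ge r^2/K-O(rL^{-25}).$$
Since $\mathbb E_uz=0$, we also have
$$\mathbb E_u\,\chi(u)\cdot(u-m)=\mathbb E_u\int(h_u-h_m)\,z\,d\mu\le2\,\mathbb E_u\int|z|\,\mathbf 1\{h_u\ne h_m\}\,d\mu.$$

Let $q=50\ln L$ and $R=eK\sqrt q\,(q+1)\,r$. By Minkowski's inequality and (A2), $\|s\|_{L_q(\mu)}\le K\sqrt q\,r$. Together with Fact 14(b), this shows that $\{|z|>R\}$ has measure at most $2L^{-50}$ under $\mu\otimes\mathrm{vol}_V$. This event contributes $O(rL^{-25})$ to the last integral, by Cauchy–Schwarz.

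If $|z|\le R$ and $h_u(x)\ne h_m(x)$, then $|m\cdot x|\le R$. By (1),
$$\mu(|m\cdot x|\le R)\le\mathbb E_u\,\mu(|u\cdot x|\le2R)+2L^{-50}\le18R+\zeta^2+2L^{-50}\le19R.$$
Using the second part of (6), we obtain
$$r^2/K\le O(rL^{-25})+38\gamma R^2+2R\zeta^{18}.$$
Now $R^2=O(r^2\ln^3L)$, so for small $c_2$ the middle term is at most $r^2/(2K)$. Then $r=O(L^{-25})$, a contradiction. $\square$

**Lemma 12.** Let $\zeta^5\le\rho\le1$ and $\rho\ge8r_*$. There is a convex set $W\ni m$ with $\mathrm{vol}_V(W)\ge1-16r_*^2/\rho^2-\zeta$, every point of which is within $\rho$ of a point of $\mathcal F$.

*Proof.* Let $P$ be the projection onto the top $k$ eigenvectors of $\Gamma$, and let
$$V'=\{w\in V:\|(I-P)(w-m)\|\le\rho/4\}.$$
By Markov's inequality, $\mathrm{vol}_V(V')\ge1-16r_*^2/\rho^2$. The vectors $P(w-m)$ lie in a $k$-dimensional ball of radius $2$. So $V'$ splits into $n\le(17/\rho)^k\le e^{6L^{32}}$ pieces of diameter at most $\rho$. The pieces of $\mathrm{vol}_V$-measure below $\zeta/n$ have total measure at most $\zeta$.

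Let $F(w)$ be the $\mathrm{vol}_V$-measure of the ball of radius $\rho$ around $w$, and let $W=\{F\ge\zeta/n\}$. This set contains all the remaining pieces, which gives the bound on its measure.

The function $F$ is a convolution of log-concave functions, so $W$ is convex. Since $\mathrm{vol}_V(W)\ge\frac34-\zeta>1-1/e$, Fact 14(a) implies $m\in W$. Finally, $\zeta/n>e^{-L^{33}}\ge\mathrm{vol}_V(U\setminus\mathcal F)$, so the ball around each point of $W$ meets $\mathcal F$. $\square$

**Lemma 13.** $r_*\le\zeta^5$.

*Proof.* Suppose not, and let $b=r_*/L^2\ge\zeta^6$. By Markov's inequality and Lemma 11, some $u_0\in\mathcal T$ has $\|u_0-m\|\le2r\le\theta$. By Lemma 12 with $\rho=8r_*$ and Lemma 9, the centroid $m$ is $b$-smooth.

Let $M=\int x_Sx_S^\top\psi_b(m\cdot x)\,d\mu\succeq0$. By (3) and (A2),
$$\|M-H(u_0)\|_{\rm op}\le e^{-L^2}+O(b^2B_1^3+\theta B_1^2)\le\frac1{8K}.$$
By (T3), $M$ has at most $k$ eigenvalues below $1/(8K)$. Hence
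$$\int s(x)^2\psi_b(m\cdot x)\,d\mu=\mathrm{tr}(\Gamma M)\ge\frac{r_*^2}{8K}.$$

We now bound the same integral from above. Decided points satisfy $s(x)^2\le25(m\cdot x)^2$ by (6), and $a^2\psi_b(a)\le2b^2\psi_{2b}(a)$ for all $a$. Also $\int\psi_{2b}(m\cdot x)\,d\mu\le B_1$ by (3). At undecided points the integrand is at most $2t/b$. The integral is therefore at most
$$50b^2B_1+2t\zeta^{18}/b\le(50/L+2\zeta)\,r_*^2,$$
a contradiction. $\square$

*Proof of Lemma 7.* Let $b=\zeta^4$, and take $W$ from Lemma 12 with $\rho=b$. For $u\sim\mathrm{vol}_V$, write $z=(u-m)\cdot x$. By Lemmas 11–13, Fact 14(b) and Markov's inequality, with probability at least $1-3\zeta$,
$$u\in W\cap\mathcal T,\qquad\|u-m\|\le\theta,\qquad\mu\big(|z|>L^2s(x)\big)\le\zeta^{18}.$$
Fix such a $u$. For $\lambda\in[0,1]$, the point $w_\lambda=m+\lambda(u-m)$ lies in $W$ and is within $\theta$ of $u$. By Lemma 9 it is $b$-smooth. Define
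$$G(\lambda)=\int z^2\,\psi_b(w_\lambda\cdot x)\,d\mu.$$

**$G$ is close to a polynomial.** By (3), on $[0,1]$ the function $G$ is within $e^{-L^2}$ of
$$G_0(\lambda)=\frac1\pi\int_0^{B_1}e^{-b^2\xi^2/2}\int z^2\cos\big(\xi(m\cdot x+\lambda z)\big)\,d\mu\,d\xi.$$
Let $J=\lceil L/(4\ln L)\rceil$. By (A2),
$$|G_0^{(J)}|\le B_1^{J+1}\big(K\theta\sqrt{J+2}\big)^{J+2}\le L^{-16J}\le\zeta^4.$$
The Taylor polynomial $T$ of $G_0$ of degree $J-1$ therefore satisfies $|G-T|\le2\zeta^4$ on $[0,1]$.

**$G$ is small near the centroid.** Let $0\le\lambda\le1/(10L^2)$. Suppose $x$ is decided and $|z|\le L^2s(x)$. By (6), $|z|\le5L^2|m\cdot x|$, so
$$|w_\lambda\cdot x|\ge\frac{|m\cdot x|}2\ge\frac{|z|}{10L^2}.$$
The integrand of $G$ is then at most $100L^4\sup_aa^2\psi_b(a)\le100L^4b$. The other points have measure at most $2\zeta^{18}$, and there the integrand is at most $2t/b$. Thus $|T|\le L^5\zeta^4$ on $[0,1/(10L^2)]$.

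**$G$ is small on the whole segment.** We have $(40L^2)^{J-1}\le L^{4(J-1)}\le1/\zeta$. By Fact 16, $|T|\le L^5\zeta^3$ on $[0,1]$. Hence $G\le\zeta^2$ on $[0,1]$.

**The disagreement is small.** Integrating over $\lambda$ gives
$$\int|z|\,\Big|\int_{m\cdot x}^{u\cdot x}\psi_b(a)\,da\Big|\,d\mu=\int_0^1G(\lambda)\,d\lambda\le\zeta^2.$$
Suppose $h_u(x)\ne h_m(x)$. If $|z|\ge\zeta$, the interval between $m\cdot x$ and $u\cdot x$ contains $[0,b]$ or $[-b,0]$, so the inner integral is at least $\frac13$ in magnitude. Such points have measure at most $3\zeta$. If $|z|<\zeta$, then $|u\cdot x|\le\zeta$, and by (1) such points have measure at most $9\zeta$. $\square$

## Appendix D. Proof of Proposition 5

For $v\in\{\pm1\}^j$, padded with zeros to length $t$, consider the weight vector $\mathbf 1+v/(j-\frac12)$. Its entries are within a factor $9/5$ of one another, so a positive multiple of it lies in $U$. Its halfspace differs from the majority function exactly on $Z_v\cup(-Z_v)$, where
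$$Z_v=\Big\{x:\ \sum_ix_i=-1,\ (x_1,\dots,x_j)=v\Big\}.$$
These $2^j$ sets are disjoint. Since $j\le\sqrt t$, each has probability $\Omega(2^{-j}/\sqrt t)$, which exceeds $\epsilon$ for small $c$. So no classifier has error at most $\epsilon$ for two of the targets.

Fix the examples and the coins of a learner that makes at most $n$ queries, and run it on the labels of the majority function. Its queries meet at most $n$ of the sets. For every other $v$, it behaves identically and returns the same classifier. It thus succeeds on at most $n+1$ targets. Averaging over the examples and coins gives $n\ge2^{j-1}-1$. $\square$

## Appendix E. Auxiliary facts

**Fact 14** (see Lovász and Vempala, 2007). Linear images of log-concave distributions are log-concave, and so are convolutions of log-concave functions. Let $X$ be a log-concave random vector with mean $m$ and $r^2=\mathbb E\|X-m\|^2$.

- (a) Every closed halfspace containing $m$ has probability at least $1/e$.
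- (b) $\mathbb P(\|X-m\|>ar)\le e^{1-a}$ for all $a\ge0$.
- (c) In dimension one, the density of $X$ is at most $1/r$.

**Fact 15** (Bonami's inequality; see O'Donnell, 2014, Chapters 9 and 10). Let $\omega$ be uniform on $\{\pm1\}^S$, and let the coefficients $f_I$ lie in a Euclidean space. For $p\ge2$,
$$\Big\|\sum_If_I\,\omega^I\Big\|_p^2\le\sum_I(p-1)^{|I|}\|f_I\|^2.$$
The vector case follows from the scalar case by Minkowski's inequality.

**Fact 16** (extremal property of Chebyshev polynomials). If $T$ is a polynomial of degree at most $n$ and $0<a\le1$, then $\max_{[0,1]}|T|\le(4/a)^n\max_{[0,a]}|T|$.

**Fact 17** (see Lovász and Vempala, 2007). Consider a polytope in the unit ball of $\mathbb R^t$, given by $n$ inequalities and of volume at least $e^{-M}$. It can be sampled uniformly, to total variation error $\kappa$, in time $\mathrm{poly}(t,n,M,1/\kappa)$.
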